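# THE LENGTH OF THE MEAN VALUE SET OF A CONTINUOUS FUNCTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For $r<f(b)-f(a)$, the approximate mean value theorem produces points near $[a,b]$ where $f$ has a subgradient $p$ with $\langle p,b-a\rangle>r$. We determine how few such points there can be when $f$ is continuous on a Banach space of dimension at least two. For the Clarke-Rockafellar subdifferential they always form a set of infinite length. The same holds for the limiting closure of any abstract subdifferential for which the space has a smooth renorm. The corresponding criteria for Lipschitz behavior, cone-monotonicity, quasiconvexity and convexity may therefore ignore a set of locally finite length. For the Clarke-Rockafellar subdifferential this is optimal in every separable space: there is a function, with any prescribed non-Lipschitz modulus of continuity, that has no subgradient outside countably many segments. On every incomplete normed space, the same construction gives a uniformly continuous function with no Clarke-Rockafellar subgradient at all. For the Gâteaux subdifferential and all smaller ones, the domain can be any countable dense subset of a separable Banach space.

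## 1. INTRODUCTION

Let $f$ be a real-valued lower semicontinuous function on a Banach space $X$, let $U$ be a neighborhood of a segment $[a,b]$, and let $r<f(b)-f(a)$. Given a subdifferential $\partial$, call
$$M:=\{x\in U \mid \langle p,b-a\rangle>r \text{ for some } p\in\partial f(x)\}$$
the *mean value set*. Zagrodny [16] proved that $M$ is nonempty for the Clarke-Rockafellar subdifferential $\partial^{CR}$. Aussel, Corvellec and Lassonde [1] extended this to an axiomatic class of subdifferentials, on spaces with a $\partial$-smooth renorm. They deduced criteria for Lipschitz behavior, cone-monotonicity, quasiconvexity and convexity. Since $M$ is only known to be nonempty, these criteria require information at every point.

Much more is true for a locally Lipschitz function on $\mathbb R^n$. By the theorems of Rademacher and Fubini, its Fréchet or Clarke mean value set has positive Lebesgue measure, so null sets can be ignored. We ask how much of this improvement survives for continuous functions.

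For $\partial^{CR}$ the answer is the same in the plane as in any other separable Banach space of dimension at least two. We call the one-dimensional Hausdorff measure *length*.

* The set $M$ always has infinite length (Theorem 3.2). This needs no separability. It also holds for the limiting closure of every subdifferential of [1], on a space with a smooth renorm.
* In a separable space, the whole domain of $\partial^{CR}f$ can lie in countably many segments, even if $f$ is Hölder continuous of every order less than one (Theorem 5.1).

Thus sets of finite length can be ignored in the four criteria, while sets of $\sigma$-finite length cannot. If no closure is taken, not even countable sets can be ignored. In a separable Banach space, every countable dense set is the domain of the Gâteaux subdifferential of a continuous function (Theorem 6.1).

The closest earlier examples concern small subdifferentials. Benoist [2] and Borwein, Girgensohn and Wang [4] constructed Lipschitz functions on the line whose proximal subdifferential has countable domain. Functions of Takagi-van der Waerden type were studied from this point of view by Góra and Stern [12] and by Ferrera and Gómez-Gil [10]. Such examples say nothing about $\partial^{CR}$, which is nonempty everywhere for a Lipschitz function, and also for a continuous function with a dense set of local minima.

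In the positive direction, the domain of $\partial^{CR}f$ is dense (McLinden [13]). In finite dimensions, the descent curves of Drusvyatskiy, Ioffe and Lewis [7] are a related source of one-dimensional sets of subdifferentiability. They rely on compactness and do not control $\langle p,b-a\rangle$. We know of no earlier version of Theorem 3.2 or of Theorem 5.1, even in the plane.

Definitions and quoted results are collected in §2. The lower bound is proved in §3 and applied to the criteria in §4. The matching example, with its consequence for incomplete spaces, is in §5. Countable domains are treated in §6.

## 2. NOTATIONS AND DEFINITIONS

Unless stated otherwise, $X\neq\{0\}$ is a real Banach space. We write $B_r(x)$ and $\bar B_r(x)$ for open and closed balls, $d_A$ for the distance to a set $A$, and $\mathcal H^1$ for length, regarded as an outer measure. Finiteness of length is unaffected by renorming.

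Following [1], a *subdifferential* assigns a set $\partial f(x)\subset X^*$ to each lower semicontinuous $f$ and each point $x$, subject to three rules.

* (P1) On convex functions it is the subdifferential of convex analysis.
* (P2) It contains $0$ at every finite local minimum.
* (P3) $\partial(f+g)(x)\subset\partial f(x)+\partial g(x)$ if $g$ is convex and continuous and $\partial(-g)(x)\ne\emptyset$.

In particular, $\partial(f+\alpha)=\partial f+\alpha$ for $\alpha\in X^*$.

A norm is *$\partial$-smooth* if $\partial(-g)$ is everywhere nonempty for the following functions $g$: the squared distances to segments, and the sums $\sum\mu_n\|\cdot-v_n\|^2$ with $(v_n)$ convergent, $\mu_n\ge0$ and $\sum\mu_n=1$. As in the proofs of [1], positive multiples of these functions are included.

**Theorem 2.1** ([1, Theorem 3.1]). *Let the norm be $\partial$-smooth, $F$ lower semicontinuous and $A$ closed. Suppose that $B_\lambda(x_0)\subset A$ and $F(x_0)<\inf_AF+\varepsilon$. Then there is $y\in B_\lambda(x_0)$ such that $F(y)<\inf_AF+\varepsilon$ and $\partial F(y)$ has an element of norm at most $2\varepsilon/\lambda$.*

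From now on, $f:X\to\mathbb R$ is continuous. Set
$$f^\uparrow(x;u):=\sup_{\varepsilon>0}\ \limsup_{x'\to x,\ t\searrow0}\ \inf_{u'\in B_\varepsilon(u)}\frac{f(x'+tu')-f(x')}{t}.$$
The set $\partial^{CR}f(x)$ consists of the $p\in X^*$ with $p\le f^\uparrow(x;\cdot)$. It is empty if $f^\uparrow(x;0)=-\infty$. Otherwise it is nonempty and has $f^\uparrow(x;\cdot)$ as its support function (Rockafellar [14]).

The Gâteaux subdifferential $\partial^Gf(x)$ consists of the $p\in X^*$ such that
$$\langle p,u\rangle\le\liminf_{t\searrow0}\frac{f(x+tu)-f(x)}t\quad\text{for all }u\in X.$$
It contains all the subdifferentials of Borwein and Preiss [5], among them the Fréchet subdifferential $\partial^F$.

**Definition 2.2.** The *limiting closure* $\bar\partial f(x)$ of a subdifferential $\partial$ is the set of weak\* cluster points of bounded sequences $p_n\in\partial f(x_n)$ with $x_n\to x$.

In finite dimensions, $\bar\partial^F$ is the usual limiting subdifferential.

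**Definition 2.3.** Let $\sigma:X\to\mathbb R$ be continuous and sublinear. A point $z$ is *$\sigma$-critical* for $f$ if $f(y)-f(z)\ge-\sigma(y-z)$ for all $y$ near $z$.

A *non-Lipschitz modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)\to0$ and $\omega(t)/t\to\infty$ as $t\searrow0$. We say that $f$ has modulus $\omega$ if $|f(x)-f(y)|\le\omega(\|x-y\|)$ whenever $x\neq y$.

**Lemma 2.4.** *Given a non-Lipschitz modulus $\omega$ and numbers $L_n>0$, $n\ge1$, there are $\varepsilon_n>0$ with $\sum\varepsilon_n\le1$ and the following property. If $f_0=0$, each $f_n$ is $L_n$-Lipschitz, and $0\le f_n-f_{n-1}\le\varepsilon_n$, then $\lim f_n$ has modulus $\omega$.*

*Proof.* Choose $t_n\searrow0$ such that $\omega(t)\ge2L_nt$ for $t\le t_n$. Then choose $\varepsilon_n$ with $\sum_{k\ge n}\varepsilon_k\le\min\{1,\omega(t_n)/2\}$. Put $t_0:=\infty$ and $L_0:=0$. If $t_{n+1}<t:=\|x-y\|\le t_n$, the values of the limit at $x$ and $y$ differ by at most $L_nt+\omega(t_{n+1})/2\le\omega(t)$. $\square$

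## 3. THE MEAN VALUE SET HAS INFINITE LENGTH

In this section and the next, $\partial^*$ denotes either

* $\partial^{CR}$, with no assumption on the norm, or
* $\bar\partial$, where $\partial$ is any subdifferential for which $X$ has a $\partial$-smooth renorm.

In both cases $\partial^*(f+\alpha)=\partial^*f+\alpha$ for $\alpha\in X^*$. The only other property we need is the following.

**Lemma 3.1.** *Let $x,v\in X$. Each of the following conditions implies that $\langle p,v\rangle>0$ for some $p\in\partial^*f(x)$.*

(a) *The point $x$ is a limit of $\sigma$-critical points, for a fixed $\sigma$ with $\sigma(v)<0$.*

(b) *The point $x$ is a local minimum of $f+g$, where $g$ is convex and continuous and $g'(x;v)<0$.*

*Proof.* We first reduce (b) to (a). The function $g'(\cdot\,;v)$ is upper semicontinuous. So, for small $\rho$, the support function $\sigma$ of the bounded set $\partial g(B_\rho(x))$ satisfies $\sigma(v)<0$. Since $g(y)-g(x)\le\sigma(y-x)$ on $B_\rho(x)$, the point $x$ is $\sigma$-critical.

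Assume (a), and let $\partial^*=\partial^{CR}$. Letting $x'$ run through $\sigma$-critical points in the definition of $f^\uparrow$ gives $f^\uparrow(x;\cdot)\ge-\sigma$. Hence $f^\uparrow(x;\cdot)$ is the support function of $\partial^{CR}f(x)$, and it is positive at $v$.

Now let $\partial^*=\bar\partial$, and use a $\partial$-smooth norm. We may assume that $\|v\|=1$. Write $\sigma(v)=-3c$, and let $L\ge3c$ be a Lipschitz constant of $\sigma$. Choose $\alpha\in X^*$ with $\|\alpha\|=\langle\alpha,v\rangle=2c$, and $N>0$ with $7L/N\le(c/(4L))^2$.

Let $z$ be $\sigma$-critical. Take $t>0$ so small that the inequality of Definition 2.3 holds on $A:=\bar B_{3t}(z)$. Put $J:=[z,z+tv]$ and
$$F(y):=f(y)-f(z)-\langle\alpha,y-z\rangle+(N/t)\,d_J(y)^2.$$
Then $F(z)=0$, and $F\ge-6Lt+(N/t)d_J^2$ on $A$.

Consider any $y\in A$ with $F(y)<ct/2$. The choice of $N$ gives $d_J(y)<ct/(4L)$, and therefore $\|y-z\|<2t$. Moreover $z+tv$ is not a nearest point to $y$ in $J$, since otherwise
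$$F(y)\ge-\sigma(tv)-2ct-2L\,d_J(y)>ct/2.$$
Hence $d_J(y+sv)\le d_J(y)$ for small $s>0$. It follows that every $q\in\partial d_J^2(y)$ satisfies $\langle q,v\rangle\le0$. Also $\|q\|\le2d_J(y)\le2t$.

In particular, any $x_0\in A$ with $F(x_0)<\inf_AF+ct/2$ satisfies $B_t(x_0)\subset A$. Apply Theorem 2.1 with $\varepsilon=ct/2$ and $\lambda=t$, and then (P3). We obtain a point $y$ as above, $p\in\partial f(y)$ and $q\in\partial d_J^2(y)$ with $\|p-\alpha+(N/t)q\|\le c$. Thus
$$\langle p,v\rangle\ge c,\qquad\|p\|\le3c+2N.$$
These bounds do not depend on $z$ or $t$. Let $z\to x$ and $t\to0$, and take a weak\* cluster point. $\square$

**Theorem 3.2** (Infinite length). *Let $\dim X\ge2$, let $f:X\to\mathbb R$ be continuous, let $a\ne b$, and let $U$ be an open set containing $[a,b]$.*

(i) *If $r<f(b)-f(a)$, then*
$$\mathcal H^1\{x\in U\mid\langle p,b-a\rangle>r\text{ for some }p\in\partial^*f(x)\}=\infty.$$

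(ii) *If $f(a)<f(b)$ and $y=a+\lambda(b-a)$ with $\lambda\ge1$, then*
$$\mathcal H^1\{x\in U\mid\langle p,y-x\rangle>0\text{ for some }p\in\partial^*f(x)\}=\infty.$$

*Proof.* In (i), subtracting a linear functional reduces us to $r=0$. So in both cases $f(a)<f(b)$. Put
$$e:=b-a,\qquad v(x):=e+\tau(a-x),$$
where $\tau:=0$ in (i) and $\tau:=1/\lambda$ in (ii). In the second case $v(x)=\tau(y-x)$. Suppose, for a contradiction, that the set
$$M:=\{x\in U\mid\langle p,v(x)\rangle>0\text{ for some }p\in\partial^*f(x)\}$$
has finite length.

*Step 1: a family of segments.* Choose $t_0\in(0,1)$ with $f(a+t_0e)>f(a)$. Choose $\alpha\in X^*$ with $\langle\alpha,e\rangle>0$, so small that $h:=f-\alpha$ satisfies $h(a+t_0e)>h(a)$. Choose $\varepsilon>0$ such that $\sigma_0:=\varepsilon\|\cdot\|-\alpha$ is negative at $e$.

Let $w$ be linearly independent of $e$, and let $e^*,w^*\in X^*$ be biorthogonal to $e,w$. Define
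$$\psi(x):=\langle e^*,x-a\rangle,\qquad\varphi(x):=\frac{\langle w^*,x-a\rangle}{1-\tau\psi(x)}.$$
We have $v(a+te)=(1-\tau t)e$ and $\tau t_0<1$. We may therefore shrink $U$ to a bounded open neighborhood of $[a,a+t_0e]$ on which $\varphi$ is Lipschitz and
$$\sigma_0(v(x))<0.\tag{1}$$
By Borel regularity, $M$ lies in a Borel set $Z\subset U$ of finite length. Such a set is separable.

Consider the segments
$$\gamma_s(t):=a+te+s(1-\tau t)w,\qquad0\le t\le t_0.$$
At $\gamma_s(t)$ we have $\varphi=s$, $\psi=t$ and $v=(1-\tau t)\gamma_s'(t)$. For small $|s|$, the segment $\gamma_s$ lies in $U$ and $h(\gamma_s(t_0))>h(\gamma_s(0))$.

*Step 2: a segment that $Z$ hardly approaches.* Almost every $s$ has the following two properties.

(A) The set $Z\cap\varphi^{-1}(s)$ is finite.

(B) If $Q$ is an open interval with rational endpoints and $Z_Q:=Z\cap\psi^{-1}(Q)$ misses $\varphi^{-1}(s)$, then
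$$\mathcal H^1\{x\in Z_Q\mid|\varphi(x)-s|\le\delta\}=o(\delta)\quad\text{as }\delta\searrow0.$$

For (A), cover $Z$ by countably many subsets of diameter less than $1/k$, whose diameters sum to at most $\mathcal H^1(Z)+1$. Let $n_k(s)$ count those whose image under $\varphi$ has $s$ in its closed convex hull. The integrals $\int n_k$ are bounded, so $\liminf n_k(s)<\infty$ almost everywhere by Fatou's lemma. This lower limit bounds the cardinality of $Z\cap\varphi^{-1}(s)$.

For (B), let $\nu_Q$ be the image under $\varphi$ of the restriction of $\mathcal H^1$ to $Z_Q$. This finite Borel measure is carried by the analytic set $\varphi(Z_Q)$. By Lebesgue's differentiation theorem, its derivative vanishes almost everywhere off that set. There are only countably many $Q$.

Fix a small $s$ satisfying (A) and (B). The finite set $\psi(Z\cap\varphi^{-1}(s))$ cuts $(0,t_0)$ into finitely many open intervals. The continuous function $h\circ\gamma_s$ cannot be nonincreasing on all of them. So one of them contains $t_1<t_2$ such that $a':=\gamma_s(t_1)$ and $b':=\gamma_s(t_2)$ satisfy $h(a')<h(b')$.

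Put $J:=[a',b']$ and $T_\delta:=\{x\mid d_J(x)\le\delta\}$. Apply (B) to a rational interval that contains $[t_1,t_2]$ and lies in the chosen interval. Since $\varphi$ and $\psi$ are Lipschitz, we get
$$J\cap Z=\emptyset,\qquad\mathcal H^1(Z\cap T_\delta)=o(\delta).$$

By (1) and Lemma 3.1(a), every limit in $U$ of $\sigma_0$-critical points belongs to $Z$. Hence the compact set $J$ has a neighborhood free of $\sigma_0$-critical points. We can thus fix $\delta>0$ such that, with $T:=T_\delta$:

* $T\subset U$, and $T$ contains no $\sigma_0$-critical point;
* $\mathcal H^1(Z\cap T)<\delta$;
* $h$ is bounded below on $T$, and $h>h(a')$ on $\bar B_\delta(b')$.

*Step 3: a penalty that is flat near $Z$.* Since $d_J$ is $1$-Lipschitz, $d_J(Z\cap T)$ lies in an open set $O\subset\mathbb R$ of measure less than $\delta$. For $t\ge0$, let $\theta(t)$ be the measure of $[0,t]\setminus O$. The function $\theta$ is nondecreasing, $1$-Lipschitz and locally constant on $O\cap[0,\infty)$, and $\theta(\delta)>0$.

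Choose $K>0$ with $\inf_Th+K\theta(\delta)>h(a')$, and set $H:=h+K\,\theta\circ d_J$. Ekeland's principle [8] gives $x\in T$ with
$$H(x)\le H(a')=h(a'),\qquad H(u)\ge H(x)-\varepsilon\|u-x\|\quad\text{for all }u\in T.\tag{2}$$
The first inequality forces $d_J(x)<\delta<\|x-b'\|$. In particular, $x$ is interior to $T$.

If $x$ belonged to $Z$, then $\theta\circ d_J$ would be constant near $x$, and (2) would make $x$ a $\sigma_0$-critical point. Therefore $x\notin Z$.

On the other hand, $\theta(t')-\theta(t)\le(t'-t)^+$. So (2) shows that $x$ is a local minimum of $f+g$, where
$$g(u):=\sigma_0(u-x)+K\,\bigl(d_J(u)-d_J(x)\bigr)^+$$
is convex and continuous. Let $c$ be a nearest point to $x$ in $J$. Then $c\ne b'$, and $v(c)$ is a positive multiple of $b'-a'$. For small $t>0$ we therefore have $c+tv(c)\in J$, whence
$$d_J(x+tv(x))\le\|x+tv(x)-c-tv(c)\|=(1-\tau t)\,d_J(x).$$
Consequently $g'(x;v(x))=\sigma_0(v(x))<0$. Lemma 3.1(b) gives $x\in M\subset Z$, a contradiction. $\square$

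Applying (i) to any segment inside a given open set, we obtain:

**Corollary 3.3** (Size of the domain). *If $\dim X\ge2$ and $f$ is continuous, then $\operatorname{dom}\partial^*f$ has infinite length in every nonempty open set.*

**Remark 3.3.1.** (a) Both hypotheses are needed. On the line, the mean value set of the Cantor function has length zero when $r\ge0$. For the lower semicontinuous function equal to $0$ at $a$ and to $1$ elsewhere, the $\partial^{CR}$ mean value set is $\{a\}$ when $0\le r<1$.

(b) Assertions (i) and (ii) correspond to Theorem 4.2(ii) and Corollary 4.3 of [1]. We obtain them separately, and do not claim that one subgradient satisfies both.

(c) The penalization in Lemma 3.1 is that of [1, Theorem 4.1], scaled so that the subgradients stay bounded. Property (A) is a case of Eilenberg's inequality [9, 2.10.25], a standard tool in removability problems.

## 4. SUBDIFFERENTIAL CRITERIA WITH AN EXCEPTIONAL SET

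A set has *locally finite length* if its intersection with some neighborhood of each point of $X$ has finite length. An operator $S$ is *quasimonotone* if there are no $p_1\in S(x_1)$ and $p_2\in S(x_2)$ for which $\langle p_1,x_2-x_1\rangle$ and $\langle p_2,x_1-x_2\rangle$ are both positive.

**Theorem 4.1** (Removable sets). *Let $\dim X\ge2$, let $f:X\to\mathbb R$ be continuous, and let $Z$ have locally finite length. Put $S(x):=\partial^*f(x)$ for $x\notin Z$, and $S(x):=\emptyset$ for $x\in Z$.*

(a) *If $V$ is open and convex and all elements of $S(V)$ have norm at most $C\ge 0$, then $f$ is $C$-Lipschitz on $V$.*

(b) *If all elements of $S(X)$ are nonpositive on a cone $K$, then $f(x+u)\le f(x)$ for $x\in X$ and $u\in K$.*

(c) *If $S$ is quasimonotone, then $f$ is quasiconvex.*

(d) *If $S$ is monotone, then $f$ is convex.*

*Proof.* By compactness, $Z$ has finite length in a neighborhood of any segment. So the sets in Theorem 3.2 always have points outside $Z$. Assertions (a) and (b) follow at once from Theorem 3.2(i).

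For (c), suppose that $z\in[x,y]$ and $f(z)>\max\{f(x),f(y)\}$. Choose $z'\in[x,z]$ with $z'\ne z$ and $f(z')>f(x)$. Theorem 3.2(ii) gives points $x_1$ arbitrarily close to $[x,z']$, with $p_1\in S(x_1)$ such that $\langle p_1,y-x_1\rangle>0$.

Let $c\in[x,z']$ be nearest to $x_1$. Write $z=c+\mu(y-c)$ with $0<\mu<1$, and put $z_1:=x_1+\mu(y-x_1)$. Since $\|z_1-z\|\le\|x_1-c\|$, we may assume that $f(z_1)>f(y)$.

The open half-space $\{u\mid\langle p_1,u-x_1\rangle>0\}$ contains $[y,z_1]$. A second use of Theorem 3.2(ii) gives $x_2$ in this half-space and $p_2\in S(x_2)$ with $\langle p_2,x_1-x_2\rangle>0$. So $S$ is not quasimonotone.

For (d), apply (c) to $f+\alpha$ for every $\alpha\in X^*$. Given $x\ne y$, choose $\alpha$ so that $f+\alpha$ takes equal values at $x$ and $y$. Quasiconvexity of $f+\alpha$ then gives the convexity inequality for $f$ on $[x,y]$. $\square$

**Remark 4.1.1.** For $Z=\emptyset$ these statements follow from Theorems 5.2–5.5 of [1], whose arguments we have followed in (c) and (d).

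## 5. SUBGRADIENTS ON COUNTABLY MANY SEGMENTS

The graph of the next function resembles a landscape drained by rivers. Each new generation of tributaries is steeper than the last, and the slope is infinite away from the rivers. Segments are allowed to be single points.

**Theorem 5.1** (Optimality). *Let $Y$ be a dense convex subset of a Banach space $X$, and let $\omega$ be a non-Lipschitz modulus. There are a function $f:X\to[0,1]$ with modulus $\omega$ and closed sets $A_1\subset A_2\subset\dots\subset Y$ with the following properties.*

(a) *Each $A_k$ is a union of segments, countably many if $X$ is separable.*

(b) *The set $A_1$ is infinite and discrete, and it is the zero set of $f$.*

(c) *$\inf_{\bar B_r(x)}f\le f(x)-kr$ whenever $0<r<d_{A_k}(x)$.*

(d) *$\partial^{CR}f(x)=\bar\partial^Ff(x)=\emptyset$ for every $x\notin E:=\bigcup_kA_k$.*

*Proof.* Take $(\varepsilon_n)$ from Lemma 2.4, with $L_n=n$. We construct increasing sets $G_n\subset Y\times[0,\infty)$ whose projections $A_n$ on $X$ are closed. We call the second coordinate the *height*, and define the $n$-Lipschitz functions
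$$f_n(x):=\inf\{t+n\|x-a\|\mid(a,t)\in G_n\}.$$
Let $A_1$ be a maximal $\varepsilon_1$-separated subset of $Y$, and let $G_1:=A_1\times\{0\}$. Then $f_1=d_{A_1}\le\varepsilon_1$.

*Step 1: adding segments.* Suppose that $G_n$ is constructed and that $f_n\le\varepsilon_1+\dots+\varepsilon_n$. Put $\delta:=\varepsilon_{n+1}/(4n+3)$. Let $(x_i)$ be a maximal $\delta$-separated family in $X$, indexed by the ordinals below its cardinality. This cardinality is at most the density character of $X$. Choose $(a_i,t_i)\in G_n$ with
$$t_i+n\|x_i-a_i\|<f_n(x_i)+\delta.$$

Next choose, by induction on $i$, points $b_i\in Y\cap B_\delta(x_i)$. If $X$ is infinite-dimensional, we also require that
$$d_{W_i}(b_i)>\delta/2,\qquad W_i:=\overline{\operatorname{span}}\bigl(\{x_i,a_i\}\cup\{a_j,b_j\mid j<i\}\bigr).\tag{3}$$
The subspace $W_i$ is proper, because it is finite-dimensional or has smaller density character than $X$. So (3) can be achieved by Riesz's lemma and the density of $Y$. Set
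$$G_{n+1}:=G_n\cup\bigcup_i\{(y,\ t_i+n\|y-a_i\|)\mid y\in[a_i,b_i]\}.$$
Then $A_{n+1}=A_n\cup\bigcup_i[a_i,b_i]\subset Y$, and (a) holds.

*Step 2: $A_{n+1}$ is closed.* The new segments have length at most $1+2\delta$. In finite dimensions, a bounded set therefore meets only finitely many of them.

In infinite dimensions, let $y_m=a_{i_m}+s_m(b_{i_m}-a_{i_m})$ converge to $y$, with $s_m\in[0,1]$. After passing to a subsequence, the indices $i_m$ are constant or strictly increasing. In the first case $y$ lies on a new segment. In the second case $y_{m-1}\in W_{i_m}$, so (3) gives
$$s_m\delta/2\le\|y_m-y_{m-1}\|\to0.$$
Hence $y=\lim a_{i_m}\in A_n$.

*Step 3: convergence.* The triangle inequality gives $f_{n+1}\ge f_n$. Given $x$, choose $i$ with $\|x-x_i\|<\delta$. Then
$$\begin{aligned}f_{n+1}(x)&\le t_i+n\|b_i-a_i\|+(n+1)\|x-b_i\|\\&\le f_n(x_i)+(3n+3)\delta\le f_n(x)+\varepsilon_{n+1}.\end{aligned}$$
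This completes the induction. The functions $f_n$ converge uniformly to some $f:X\to[0,1]$, which has modulus $\omega$ by Lemma 2.4. All $f_n$ vanish on $A_1$, and $f\ge d_{A_1}$. This proves (b).

*Step 4: descent.* Let $0<r<d_{A_k}(x)$, $n\ge k$ and $(a,t)\in G_n$. We form a polygonal path in $X\times\mathbb R$, starting with the segment from $(x,\ t+n\|x-a\|)$ to $(a,t)$. If the current endpoint belongs to $G_{j+1}\setminus G_j$ with $j\ge k$, we follow a segment on which it was added down to the end of that segment in $G_j$. After finitely many legs we reach $G_k$.

Along this path the height decreases by at least $k$ per unit of length travelled in $X$. At each point $(y,s)$ of the path we have $s\ge f_n(y)$. The projected path ends in $A_k$, so it contains a point $y$ with $\|y-x\|=r$. Therefore
$$\inf_{\bar B_r(x)}f_n\le t+n\|x-a\|-kr.$$
Taking the infimum over $(a,t)$ and letting $n\to\infty$ proves (c).

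*Step 5: absence of subgradients.* Let $x\notin E$, $\varepsilon>0$ and $k\ge1$. Since $A_k$ is closed, (c) gives
$$\inf_{\|u\|<\varepsilon}\frac{f(x'+tu)-f(x')}{t}\le-\frac{k\varepsilon}{2}\tag{4}$$
for all $x'$ near $x$ and all small $t>0$. As $k$ is arbitrary, $f^\uparrow(x;0)=-\infty$, and $\partial^{CR}f(x)$ is empty.

By (c) again, every Fréchet subgradient at a point outside $A_k$ has norm at least $k$. Hence $\bar\partial^Ff(x)$ is empty too. $\square$

**Corollary 5.2** (The threshold). *Let $X$ be a separable Banach space with $\dim X\ge2$, and let $\partial^*=\partial^{CR}$. The sets in Theorem 3.2 and Corollary 3.3 can have $\sigma$-finite length. Each assertion of Theorem 4.1 becomes false if $Z$ is allowed to be a countable union of segments. Both statements hold within the class of functions with any given non-Lipschitz modulus.*

*Proof.* Take $f$ from Theorem 5.1, and let $Z:=E$. Then $S$ has empty graph, so it satisfies the conditions in (a)–(d) of Theorem 4.1, with $C=0$ and any cone. By Theorem 5.1(b), $f$ is not constant, is not nonincreasing in any nonzero direction, and is not quasiconvex. $\square$

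The freedom to choose $Y$ also shows that completeness cannot be weakened. On a normed space we define $\partial^{CR}$ by the formula of §2.

**Corollary 5.3** (Completeness). *Let $\omega$ be a non-Lipschitz modulus. A normed space is complete if and only if every bounded function on it with modulus $\omega$ has a Clarke-Rockafellar subgradient at some point.*

*Proof.* On a Banach space such points are dense [13]; see also [1, Corollary 3.2].

Conversely, let $X_0$ be incomplete, with completion $X$, and choose $z\in X\setminus X_0$. Apply Theorem 5.1 with $Y:=z+X_0$, so that $E$ misses $X_0$. By continuity, the infimum in (4) is unchanged when $u$ is restricted to $X_0$. Hence $(f|_{X_0})^\uparrow(x;0)=-\infty$ at every $x\in X_0$. $\square$

**Remark 5.3.1.** (a) The condition on $\omega$ is necessary, because a Lipschitz function on a normed space has Clarke subgradients everywhere.

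(b) Convex counterexamples in incomplete spaces are known. Supportless convex sets were constructed by Borwein and Tingley [6] and, in every incomplete separable normed space, by Fonf [11]. Wachsmuth [15] gives a finite lower semicontinuous convex function without subgradients. A convex function without subgradients cannot be continuous, so Corollary 5.3 needs a different construction.

(c) Sets of $\sigma$-finite length are removable for continuous analytic functions (Besicovitch [3]). Corollary 5.2 shows that the analogue for subdifferential criteria fails in every separable space of dimension at least two.

## 6. COUNTABLE DOMAINS

We finally show that the closure in Theorem 3.2 cannot be omitted.

**Theorem 6.1** (Prescribed domain). *Let $D$ be a countable dense subset of a separable Banach space $X$, and let $\omega$ be a non-Lipschitz modulus. There is a function $f:X\to[0,1]$ with modulus $\omega$ that has a strict local minimum at every point of $D$ and no Gâteaux subgradient elsewhere. Consequently $\operatorname{dom}\partial f=D$ for every subdifferential $\partial\subset\partial^G$.*

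*Proof.* Enumerate $D$ as $(z_n)$. Let $(v_n)$ be a sequence of unit vectors, every tail of which is dense in the unit sphere. Starting from $L_0:=0$, define
$$K_n:=2(L_{n-1}+n),\qquad M_n:=2n^2(2L_{n-1}+K_n+1+n),\qquad L_n:=L_{n-1}+K_n+M_n.$$
Take $(\varepsilon_n)$ from Lemma 2.4, and introduce the norms
$$N_n(y):=K_n\|y\|+M_n\,d_{\mathbb Rv_n}(y).$$

*Step 1: construction.* Start from $D_0:=\emptyset$, with the convention $d_\emptyset=\infty$. Given a closed set $D_{n-1}\subset D$, put
$$\rho:=\frac{\varepsilon_n}{K_n+M_n}\min\{1,d_{D_{n-1}}\}.$$
Let $P\subset D\setminus D_{n-1}$ be maximal subject to $\|z-z'\|\ge\min\{\rho(z),\rho(z')\}$ for distinct $z,z'\in P$. We choose $P$ to contain $z_n$ unless $z_n\in D_{n-1}$.

The set $P$ has no accumulation point outside $D_{n-1}$. Hence $D_n:=D_{n-1}\cup P$ is closed, and the points of $P$ are isolated in it. Maximality gives $d_{D_n}\le\rho$ on $D$, and thus on $X$.

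Set
$$g_n(x):=\inf_{z\in D_n}N_n(x-z),\qquad f_n:=g_1+\dots+g_n,\qquad f:=\lim f_n.$$
Then $f_n$ is $L_n$-Lipschitz and $0\le g_n\le\varepsilon_n\min\{1,d_{D_{n-1}}\}$. So $f$ has modulus $\omega$, and
$$0\le f-f_n\le d_{D_n}.\tag{5}$$

*Step 2: points of $D$.* Let $z\in D_n\setminus D_{n-1}$. Then $f(z)=f_{n-1}(z)$, and $g_n(y)\ge K_n\|y-z\|$ for $y$ near $z$. Hence $f(y)-f(z)\ge(K_n-L_{n-1})\|y-z\|$ near $z$, so $z$ is a strict local minimum.

*Step 3: other points.* Let $x\notin D$. We claim that for each $n$ there are $t_n\in\mathbb R$ and $u_n\in X$ with
$$0<|t_n|\le\varepsilon_n,\qquad\|u_n-v_n\|\le2/n,\qquad f(x+t_nu_n)\le f(x)-n|t_n|.\tag{6}$$
Since $g_n(x)>0$, we can choose $z\in D_n$ with $N_n(x-z)\le2g_n(x)$. Then $r:=\|x-z\|$ satisfies $0<r\le2\varepsilon_n/K_n\le\varepsilon_n/n$. By (5), for every $y$,
$$f(y)-f(x)\le L_{n-1}\|y-x\|+N_n(y-z)+\|y-z\|-\tfrac12N_n(x-z).\tag{7}$$

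Suppose first that $d_{\mathbb Rv_n}(x-z)<r/n$. Then $\|z-x-t_nv_n\|\le2r/n$ for one of the choices $t_n=\pm r$. Put $u_n:=(z-x)/t_n$. With $y=z$, the right side of (7) is at most $(L_{n-1}-K_n/2)r=-nr$.

Otherwise put $t_n:=nr$, $y:=z+t_nv_n$ and $u_n:=(y-x)/t_n$. Then $\|u_n-v_n\|=1/n$ and $N_n(x-z)\ge M_nt_n/n^2$. The right side of (7) is at most
$$\bigl(2L_{n-1}+K_n+1-M_n/(2n^2)\bigr)t_n=-nt_n.$$
This proves (6).

If $\partial^Gf(x)$ were nonempty, the closed sets
$$C_m:=\{u\mid f(x+tu)\ge f(x)-m|t|\text{ whenever }|t|\le1/m\}$$
would cover $X$. By Baire's theorem, some $C_m$ would have an interior point $w\ne0$. Then $\|w\|u_n\in C_m$ for infinitely many $n$. For the large ones among these,
$$f(x+t_nu_n)\ge f(x)-m|t_n|/\|w\|,$$
which contradicts (6). The last assertion of the theorem follows from (P2). $\square$

**Remark 6.1.1.** Summing distances to increasingly dense sets is the Takagi-van der Waerden construction; see [10, 12] for its subdifferential analysis. The added ingredient here is the use of norms whose balls are long and thin in the directions $v_n$. They produce descent along a fixed line through $x$, which is what excludes Gâteaux subgradients in infinite dimensions.

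## REFERENCES

1. D. Aussel, J.-N. Corvellec, and M. Lassonde, *Mean value property and subdifferential criteria for lower semicontinuous functions*, Trans. Amer. Math. Soc. **347** (1995), 4147–4161.
2. J. Benoist, *Intégration du sous-différentiel proximal: un contre exemple*, Canad. J. Math. **50** (1998), 242–265.
3. A. S. Besicovitch, *On sufficient conditions for a function to be analytic, and on behaviour of analytic functions in the neighbourhood of non-isolated singular points*, Proc. London Math. Soc. (2) **32** (1931), 1–9.
4. J. M. Borwein, R. Girgensohn, and X. Wang, *On the construction of Hölder and proximal subderivatives*, Canad. Math. Bull. **41** (1998), 497–507.
5. J. M. Borwein and D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc. **303** (1987), 517–527.
6. J. M. Borwein and D. W. Tingley, *On supportless convex sets*, Proc. Amer. Math. Soc. **94** (1985), 471–476.
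7. D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Curves of descent*, SIAM J. Control Optim. **53** (2015), 114–138.
8. I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.
9. H. Federer, *Geometric measure theory*, Springer-Verlag, New York, 1969.
10. J. Ferrera and J. Gómez-Gil, *Generalized Takagi-van der Waerden functions and their subdifferentials*, J. Convex Anal. **25** (2018), 1355–1369.
11. V. P. Fonf, *On supportless convex sets in incomplete normed spaces*, Proc. Amer. Math. Soc. **120** (1994), 1173–1176.
12. P. Góra and R. J. Stern, *Subdifferential analysis of the van der Waerden function*, J. Convex Anal. **18** (2011), 699–705.
13. L. McLinden, *An application of Ekeland's theorem to minimax problems*, Nonlinear Anal. **6** (1982), 189–196.
14. R. T. Rockafellar, *Generalized directional derivatives and subgradients of nonconvex functions*, Canad. J. Math. **32** (1980), 257–280.
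15. G. Wachsmuth, *A convex, finite and lower semicontinuous function with empty subdifferential*, arXiv:2409.18650 (2024).
16. D. Zagrodny, *Approximate mean value theorem for upper subderivatives*, Nonlinear Anal. **12** (1988), 1413–1428.
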